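# A Near-Optimal Distributed Random-Fixed Algorithm for Constrained Optimization Over Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonsmooth convex optimization over an unbalanced digraph of $n$ nodes, each of which privately holds one objective and up to $\tau$ inequality constraints. Xie, You, Song and Wu gave an almost sure convergence theorem for an algorithm in which a node evaluates its objective and one random constraint per round, and then broadcasts one vector. We determine, up to logarithmic factors, how fast the problem can be solved with these resources. If the digraphs are jointly strongly connected over every $B$ rounds, a new algorithm reaches accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-2}+nB\varepsilon^{-1}+\tau\varepsilon^{-2/3})$ rounds, without out-degree information or a constraint qualification. On a fixed and known digraph, the diameter replaces $nB$ and the message length is independent of $n$. Worst-case examples show that all three terms are necessary, even for randomized algorithms with unlimited messages.

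## 1. Introduction

In sensor networks, robust control and distributed learning, the costs and constraints of a decision problem are often stored at different nodes. Links may be one-way and may change over time, and a node that broadcasts need not know who hears it. A node may also hold so many constraints that checking all of them at every step is too expensive. This paper asks how many rounds such a network needs to solve a convex problem.

Xie et al. (2017) proposed the distributed random-fixed projected algorithm (D-RFP) for this setting. It combines an epigraph form having $n$ augmented variables with the random Polyak steps of Nedić (2011). Their main theorem states almost sure convergence to a common optimal point on a fixed strongly connected digraph, and Xie et al. (2018) extend it to time-varying digraphs. Neither theorem gives a rate. The first paper closes by asking for faster convergence and fewer augmented variables.

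Rates are known under further conditions. You et al. (2019) and Mai and Abed (2019) treat fixed digraphs with regular constraints. Luan et al. (2024) allow time-varying digraphs but also use column-stochastic weights. Chakraborty and Nedić (2026) study centralized random feasibility steps under an error bound. Liang et al. (2026) need only row-stochastic weights on time-varying digraphs, for smooth unconstrained problems.

Optimal complexities are known for two special cases. Without functional constraints, Scaman et al. (2018) and Lan et al. (2020) use $O(\varepsilon^{-2})$ subgradient steps and $O(\varepsilon^{-1})$ communication phases on fixed undirected graphs, and Kovalev et al. (2024) treat time-varying gossip that preserves averages. Lan and Zhang (2023) give related communication bounds for risk-averse objectives on a star. Without a network, minimizing the maximum of $\tau$ convex functions takes $\tilde\Theta(\varepsilon^{-2}+\tau\varepsilon^{-2/3})$ evaluations (Carmon et al., 2021; Asi et al., 2021).

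We show that a single algorithm attains all these bounds at once on time-varying unbalanced digraphs, and that no algorithm does better by more than logarithmic factors. In particular, the network and the number of constraints enter the leading term only through a logarithm. To our knowledge, this is the first such characterization for the problem of Xie et al. (2017). A restarted version keeps the rate and converges almost surely to a common optimal point whenever the solution is unique or Lagrange multipliers exist.

Section 2 states the model and the obstacles. Section 3 introduces an epigraph form with one augmented variable and presents the algorithm. Section 4 proves the upper bound, and Section 5 gives the worst-case examples. Section 6 concludes.

**Notation.** The norm is Euclidean, $\Pi_Q$ is the projection onto $Q$, $e_j$ is the $j$th unit vector, and $b_+=\max\{b,0\}$. The subgradient returned for $h$ at $x$ is $\partial h(x)$. The letter $C$ denotes absolute constants that may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

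## 2. Problem Formulation and Motivation

### 2.1 Distributed constrained optimization

The nodes $j=1,\dots,n$, with $n\ge2$, wish to solve
$$
\min_{x\in X}\ F(x)=\frac1n\sum_{j=1}^n f_j(x)\quad\text{s.t.}\quad g_j^l(x)\le0,\quad 1\le l\le\tau_j,\ 1\le j\le n. \tag{1}
$$
The common set $X\subseteq\mathbb R^m$ is closed and convex and contains $0$. Only node $j$ can evaluate $f_j$ and $g_j^l$, and $1\le\tau_j\le\tau$.

**Assumption 1** (Solvability). Problem (1) has an optimal solution $x^*$ with $\|x^*\|\le R$. Its value is $F^*$.

**Assumption 2** (Joint connectivity). The sequence of digraphs is arbitrary but fixed in advance. The union of any $B$ consecutive digraphs is strongly connected.

**Assumption 3** (Bounded subgradients). All $f_j$ and $g_j^l$ are convex and $G$-Lipschitz on $\mathbb R^m$.

In one *round*, node $j$ may obtain a value and a subgradient of $f_j$ at one point, and of one constraint $g_j^l$ at one point. It then broadcasts one message, which reaches its current out-neighbors. An iteration of D-RFP is such a round, with messages of $m+n$ real numbers.

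Each node knows its identifier and $n,B,\tau,G,R$, but not its out-degree. Arithmetic is exact, and other local computation, including projections, is not charged.

A point $x\in X$ is an *$\varepsilon$-solution* if
$$
F(x)-F^*\le\varepsilon GR\qquad\text{and}\qquad \max_{j,l}g_j^l(x)\le\varepsilon GR .
$$

### 2.2 Review of known results and motivation

D-RFP mixes the states with row-stochastic weights. If the positive weights are at least $\gamma$, the influence of a node is only guaranteed to be at least $\gamma^{(n-1)B}$ (Xie et al., 2018, Lemma 2). Moreover, uniform sampling visits a given constraint once in $\tau$ rounds on average. We avoid both mechanisms.

The optimal methods for the two special cases do not combine directly. Giving each node the single function $\max_l g_j^l$ makes every subgradient cost $\tau$ rounds, which leads to a term $\tau\varepsilon^{-2}$. Simulating the centralized method with one network operation per sample leads to a term $nB\varepsilon^{-2}$.

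We therefore work on three time scales. Up to logarithms, the nodes scan all their constraints $\varepsilon^{-2/3}$ times. Between two scans they compute $\varepsilon^{-1/3}$ network sums, and each sum is prepared by $\varepsilon^{-1}$ local steps. So few local steps determine a gradient of the smoothed objective only to accuracy $\sqrt\varepsilon$. The key point is that they nevertheless give an *unbiased* estimate of the slope of a *global* affine minorant, and that this suffices for both outer levels.

## 3. Distributed Algorithms for Constrained Optimization

After rescaling and intersecting $X$ with a ball, we may assume that $G=R=1$ and that $X$ lies in the unit ball. For $\varepsilon\in(0,1/2]$, put
$$
\Lambda=\ln\frac{10n\tau}{\varepsilon},\qquad \eta=\frac\varepsilon\Lambda,\qquad \rho=\Big(\frac{\varepsilon}{2\Lambda^2}\Big)^{1/3},\qquad \alpha=\Lambda\rho^2,
$$
$$
M=\lceil 22/\rho^2\rceil,\qquad K=\lceil C_0/\sqrt\alpha\,\rceil,\qquad T=K^3. \tag{2}
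$$
The absolute constant $C_0\ge1$ is fixed in the proof of Proposition 1. Note that $\rho<1$, $\alpha<1$, $\eta<1/3$ and $\alpha\rho=\eta/2$.

### 3.1 Sums over unbalanced digraphs

The nodes communicate only to compute sums. We use random linear network coding (Ho et al., 2006), which Haeupler and Karger (2011) applied to dynamic networks. We include a proof of the version we need.

**Lemma 1** (Network sum). Let node $j$ hold $v_j\in\mathbb R^{m+1}$. Under Assumption 2, almost surely all nodes can compute $\sum_jv_j$ in $(n-1)B$ rounds, with messages of $m+n+1$ numbers. On a fixed and known digraph of diameter $D$, $2D$ rounds and messages of $m+2$ numbers suffice.

*Proof.* Node $j$ starts with the packet $(e_j,v_j)$. In each round it broadcasts a combination of all packets it holds, with independent standard Gaussian coefficients. Every packet has the form $(h,\sum_ih_iv_i)$. A node therefore recovers all $v_i$ once its headers $h$ span $\mathbb R^n$.

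Fix a receiver $r$. Form a flow network with vertices $(j,k)$, $0\le k\le(n-1)B$, auxiliary vertices $[j,k]$, and sink $(r,(n-1)B)$. Arcs of capacity one lead from the source to each $(j,0)$, and from $(j,k)$ to $[j,k]$. Arcs of infinite capacity lead from $(j,k)$ to $(j,k+1)$, and from $[j,k]$ to $(i,k+1)$ whenever $i$ hears $j$ in round $k$.

Take a cut of finite capacity, and let $U_k$ be the set of $j$ with $(j,k)$ on the source side. These sets increase with $k$ and never contain $r$. The source arcs contribute $n-|U_0|$ to the cut. If $U_0\neq\emptyset$, divide the rounds into $n-1$ windows of length $B$. The set $U_k$ grows in at most $n-1-|U_0|$ windows, so it is constant in at least $|U_0|$ windows. In each of these, a node outside $U_k$ hears a node inside, and a unit arc is cut. Hence every cut has capacity at least $n$.

An integral maximum flow now routes all $n$ initial packets to $r$, with at most one packet per broadcast. Thus some $n\times n$ minor of the header matrix of $r$ is a nonzero polynomial in the coefficients. It is almost surely nonzero at Gaussian coefficients.

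On a known digraph, send partial sums, tagged with the sender's identifier, along a shortest-path tree to node 1. Then flood the total. ∎

### 3.2 A soft epigraph form of the constrained optimization

Let $N=\sum_j\tau_j$. For $\lambda\in[0,1]$, define
$$
H(x)=\eta\ln\Big(\frac1N\sum_{j,l}e^{g_j^l(x)/\eta}\Big),\qquad P_\lambda=(1-\lambda)F+\lambda H .
$$
Both functions are convex and 1-Lipschitz, and
$$
H\le\max_{j,l}g_j^l\le H+\varepsilon. \tag{3}
$$
To write $P_\lambda$ as a sum over nodes, we use the classical identity (see Ben-Tal and Teboulle, 1986)
$$
b=\min_{s\in\mathbb R}\{s-\eta+\eta e^{(b-s)/\eta}\},\qquad\text{attained at } s=b. \tag{4}
$$
We also smooth the problem by allowing each node a private offset $\delta\in\mathbb R^m$ at the price $q(\delta)=\|\delta\|^2/(2\eta)$. With $\theta=(x,s)$ and $\kappa=(1-\lambda)/n$, set
$$
E_j^l(\theta,\delta)=\frac1N\exp\frac{g_j^l(x+\delta)+q(\delta)-s}{\eta},
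$$
$$
\Phi_j(\theta,\delta)=\kappa\big(f_j(x+\delta)+q(\delta)\big)+\lambda\eta\sum_lE_j^l(\theta,\delta),\qquad \Psi_j(\theta)=\min_\delta\Phi_j(\theta,\delta).
$$
The *soft epigraph form* is
$$
\min_{\theta\in\Theta}\ \Psi(\theta)=\lambda(s-\eta)+\sum_j\Psi_j(\theta),\qquad\Theta=X\times\mathbb R. \tag{5}
$$
Its only shared augmented variable is the scalar $s$.

**Lemma 2** (Soft epigraph).

(a) Each $\Psi_j$ is finite and convex on $\mathbb R^{m+1}$, and its defining minimum is attained with $\|\delta\|\le\eta$.

(b) $\Psi(x,s)\ge P_\lambda(x)-\eta/2$ and $\Psi(x,H(x))\le P_\lambda(x)$.

(c) Let $\theta^0=(0,H(0))$. Problem (5) has a solution $\theta^*$ with $\|\theta^0-\theta^*\|^2\le4$ and $\Psi(\theta^0)-\Psi(\theta^*)\le2$.

*Proof.* Let $h$ be 1-Lipschitz. If $\|\delta\|>\eta$, shrinking $\delta$ to length $\eta$ lowers $q$ by at least $\|\delta\|-\eta$, so it does not increase $h(x+\delta)+q(\delta)$. Since $\Phi_j$ is jointly convex, (a) follows.

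We also have $h(x+\delta)+q(\delta)\ge h(x)-\eta/2$. With (4), this gives the first part of (b). Taking zero offsets gives the second.

For fixed $x$ and offsets of length at most $\eta$, (4) shows that a best $s$ lies within $3\eta/2$ of $H(x)$. We may thus restrict (5) to the compact set where $|s-H(x)|\le3\eta/2$. A minimizer there satisfies $\|\theta^0-\theta^*\|^2\le1+(1+3\eta/2)^2\le4$. By (b), $\Psi(\theta^0)-\Psi(\theta^*)\le1+\eta/2$. ∎

### 3.3 Distributed accelerated random-fixed algorithm

All nodes keep identical copies of the shared variables, which change only through network sums. The algorithm uses three procedures.

**Scan$(c)$.** Given a center $c\in\Theta$, node $j$ evaluates all its constraints at the $x$-part of $c$ and sets
$$
S_j=\sum_lE_j^l(c,0),\qquad L_j=\kappa+\lambda S_j,\qquad \mu_j=\frac{e^{-3}L_j}{2\eta}.
$$
The network computes $L=\sum_jL_j$ and $\beta=150L/\eta$.

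After a scan, node $j$ can take a *sample* at $(\theta,\delta)$ in one round. It draws $l$ with probability $E_j^l(c,0)/S_j$ and forms
$$
\omega=\lambda S_j\frac{E_j^l(\theta,\delta)}{E_j^l(c,0)},\qquad u=\kappa\,\partial f_j(x+\delta)+\omega\,\partial g_j^l(x+\delta).
$$
The sample has *$\theta$-part* $(u,-\omega)$ and *$\delta$-part* $u+(\kappa+\omega)\delta/\eta$. Its mean is a subgradient of $\Phi_j$. As in D-RFP, one fixed function and one random constraint are used.

**Cut$(y)$.** Node $j$ starts from $\delta^1=0$. For $t=1,\dots,T$, it takes three independent samples at $(y,\delta^t)$. With $d^t$ the $\delta$-part of the first sample, it sets
$$
\delta^{t+1}=\Pi_{\{\|\delta\|\le\eta\}}\Big(\delta^t-\frac{2d^t}{\mu_j(t+1)}\Big).
$$
It averages the $\theta$-parts of the second samples with weights $\nu_t=2t/(T(T+1))$. Let $\xi$ be the network sum of these averages plus $(0,\lambda)$. Define $\xi'$ in the same way from the third samples. Return $(\xi,\xi')$.

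**Ball$(c,Q)$.** Set $v^0=b^0=c$. For $k=1,\dots,K$, compute
$$
y^k=b^{k-1}+\tfrac2{k+1}(v^{k-1}-b^{k-1}),\qquad(\xi_k,\xi_k')=\mathrm{Cut}(y^k),
$$
$$
v^k=\Pi_Q\big(v^{k-1}-\tfrac{k}{8\beta}\xi_k\big),\qquad b^k=b^{k-1}+\tfrac2{k+1}(v^k-b^{k-1}).
$$
Return $b=b^K$ and the averages $\bar\xi,\bar\xi'$ of the $\xi_k,\xi_k'$ with weights proportional to $k$.

**Algorithm 1** (Minimization of $P_\lambda$).

1. Set $\theta=z=\theta^0$ and $A=1$.
2. While $A<10/\varepsilon$, and at most $M$ times, perform the following *stage*.
   - Put $c=(1-\alpha)\theta+\alpha z$ and $Q=\{(1-\alpha)\theta+\alpha z':z'\in\Theta,\ \|z'-z\|\le\rho\}$.
   - Run Scan$(c)$, and let $(b,\bar\xi,\bar\xi')=\mathrm{Ball}(c,Q)$.
   - Let $a$ be the largest number in $[0,\alpha A]$ with $\|\Pi_\Theta(z-a\bar\xi)-z\|\le\rho$.
   - Update $\theta\leftarrow\theta+\frac{a}{\alpha(A+a)}(b-\theta)$, then $z\leftarrow\Pi_\Theta(z-a\bar\xi')$ and $A\leftarrow A+a$.
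3. Return the $x$-part of $\theta$.

**Algorithm 2** (Solution of (1) with failure probability $p$). Let $I=\lceil\log_2(4/\varepsilon)\rceil+2$. For a given $\lambda$, let $x_\lambda$ be the point of least $P_\lambda$ among $\lceil\log_2(I/p)\rceil$ independent outputs of Algorithm 1.

1. Compute $x_0$ and $x_1$. If $H(x_0)\le3\varepsilon$ or $H(x_1)>3\varepsilon$, return $x_0$.
2. Bisect $[\lambda_-,\lambda_+]=[0,1]$, keeping $H(x_{\lambda_-})>3\varepsilon\ge H(x_{\lambda_+})$, until $\lambda_+-\lambda_-\le\varepsilon/4$.
3. Return $tx_{\lambda_-}+(1-t)x_{\lambda_+}$, where $t\in[0,1]$ solves $tH(x_{\lambda_-})+(1-t)H(x_{\lambda_+})=3\varepsilon$.

**Remark 1.** Several ingredients are borrowed. Acceleration over small balls, with importance sampling of an exponentiated softmax, is due to Carmon et al. (2021). Damping the momentum in place of a line search follows Carmon et al. (2022, 2024). Performing many local steps between communications is the idea of Scaman et al. (2018) and Lan et al. (2020). Procedure Ball is the method of Lan (2012) with an inexact oracle in the sense of Devolder et al. (2014), and Cut uses the weights of Lacoste-Julien et al. (2012). Our contribution is the form (5) and the passing of minorants between the levels, which together make the three costs additive.

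**Remark 2.** The step $a$ is chosen from $\bar\xi$, while $z$ moves along the conditionally unbiased copy $\bar\xi'$. The adaptive step therefore introduces no bias.

## 4. Convergence Analysis

We first state the finite-time bound and its converse.

**Theorem 1** (Round complexity). Let Assumptions 1–3 hold and let $\varepsilon,p\in(0,1/2]$. Algorithm 2, run with $\varepsilon/4$ in place of $\varepsilon$, uses messages of $m+n+1$ numbers and stops within
$$
C\Big(\frac1{\varepsilon^2}+\frac{nB}{\varepsilon}+\frac{\tau}{\varepsilon^{2/3}}\Big)\ln^4\frac{n\tau}{\varepsilon p} \tag{6}
$$
rounds. With probability at least $1-p$, all nodes then hold the same $\varepsilon$-solution. On a fixed and known digraph of diameter $D$, the same holds with $D$ in place of $nB$ and with messages of $m+2$ numbers.

**Theorem 2** (Lower bound). Fix $n\ge2$, $B,\tau\ge1$, $\varepsilon\le1/50$ and any bound on the norms of the query points. Let $m$ be sufficiently large. Suppose that a randomized algorithm, with messages of any size, returns an $\varepsilon$-solution with probability at least $2/3$ whenever Assumptions 1–3 hold. Then it needs at least
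$$
C^{-1}\big(\varepsilon^{-2}+nB\varepsilon^{-1}+\tau\varepsilon^{-2/3}\big)
$$
rounds. On every fixed strongly connected digraph, the same holds with $D$ in place of $nB$.

Restarting gives an asymptotic statement of the kind made by Xie et al. (2017), now with a rate.

**Corollary 1** (Almost sure convergence). Let Assumptions 1–3 hold with $G=1$ and with $R$ unknown. The nodes can maintain a common estimate $x^k\in X$ such that, almost surely, for all sufficiently large rounds $k$,
$$
\max\Big\{F(x^k)-F^*,\ \max_{j,l}g_j^l(x^k)\Big\}\le\frac{C\ln^5k}{\sqrt k}.
$$
If (1) has a unique solution or admits Lagrange multipliers, then $x^k$ converges almost surely to the optimal solution of least norm.

**Remark 3.** The theorem of Xie et al. (2017) lists no constraint qualification. However, the proof of its descent lemma is referred to earlier work, whose journal version (You et al., 2019) assumes Slater's condition. That condition yields multipliers, so Corollary 1 covers it. We do not claim convergence to a single point when both uniqueness and multipliers are absent. The rates need neither.

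The proof of Theorem 1 has three parts. Lemmas 3 and 4 show that Cut acts as a stochastic oracle for a locally smooth function. Lemma 5 shows that Ball produces an accuracy certificate in the sense of Nemirovski et al. (2010). Proposition 1 turns these certificates into global progress. In Lemmas 3–5, expectations are conditional on the history before the procedure is called.

If $\|y-c\|\le\eta/2$ and $\|\delta\|\le\eta$, the Lipschitz property gives
$$
e^{-3}\le E_j^l(y,\delta)/E_j^l(c,0)\le e^3. \tag{7}
$$
Hence every sample of node $j$ at such a point has norm at most $CL_j$. All points of $Q$ lie within $\alpha\rho=\eta/2$ of $c$.

**Lemma 3** (Local smoothness). Let $\|y-c\|\le\eta/2$ and $\|h\|\le\eta$. For every affine function $\ell\le\Psi$,
$$
\Psi(y+h)\le\ell(y+h)+2\big(\Psi(y)-\ell(y)\big)+\beta\|h\|^2. \tag{8}
$$

*Proof.* Write $h=(h_x,h_s)$, and let $\delta^\circ$ minimize $\Phi_j(y,\cdot)$ with $\|\delta^\circ\|\le\eta$. We use $\Psi_j(y\pm h)\le\Phi_j(y\pm h,\delta^\circ\mp h_x)$, in which the arguments of $f_j$ and $g_j^l$ do not change. This gives
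$$
\Psi_j(y+h)+\Psi_j(y-h)-2\Psi_j(y)\le\frac{\kappa\|h_x\|^2}{\eta}+2\lambda\eta\,(e^{b_2}\cosh b_1-1)\sum_lE_j^l(y,\delta^\circ),
$$
where $b_1=\langle\delta^\circ,h_x\rangle/\eta^2+h_s/\eta$ and $b_2=\|h_x\|^2/(2\eta^2)$.

Put $t=\|h\|^2/\eta^2\le1$. Then $b_1^2\le2t$ and $b_2\le t/2$, so $e^{b_2}\cosh b_1-1\le e^{3t/2}-1\le3.5t$. By (7), the right side above is at most $150L_j\|h\|^2/\eta$. Summing over $j$ yields
$$
\Psi(y+h)+\Psi(y-h)-2\Psi(y)\le\beta\|h\|^2.
$$
Now use $\Psi(y-h)\ge\ell(y-h)=2\ell(y)-\ell(y+h)$. ∎

**Lemma 4** (Random cut). Let $\|y-c\|\le\eta/2$. The first samples of Cut$(y)$ determine an affine function $\ell\le\Psi$ on $\mathbb R^{m+1}$ with the following properties.

(a) $\mathbb E[\Psi(y)-\ell(y)]\le CL\eta/T$.

(b) Given the first samples, $\xi$ and $\xi'$ are independent, with mean $\nabla\ell$ and variance at most $CL^2/T$.

(c) The last coordinate of $\xi$ is at most $1-e^{-3}L$.

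*Proof.* Fix $j$ and write $\mu=\mu_j$. Let $\bar r^t$ and $\bar d^t$ be the means of the $\theta$-part and the $\delta$-part of a sample at $(y,\delta^t)$. Combine the subgradient inequalities for $f_j$ and $g_j^l$, the exact expansion of $q$, and $e^{b'}\ge e^b(1+b'-b)$. For all $\theta$ and $\delta$, we obtain
$$
\Phi_j(\theta,\delta)\ge\Phi_j(y,\delta^t)+\langle\bar r^t,\theta-y\rangle+\langle\bar d^t,\delta-\delta^t\rangle+\mu\|\delta-\delta^t\|^2. \tag{9}
$$
Here we used that the quadratic coefficient $(\kappa+\lambda\sum_lE_j^l(y,\delta^t))/(2\eta)$ is at least $\mu$, by (7).

Average the right side of (9) with weights $\nu_t$ and minimize over $\|\delta\|\le\eta$. The result is an affine function $\ell_j(\theta)$ with slope $\sum_t\nu_t\bar r^t$, and $\ell_j\le\Psi_j$ by Lemma 2(a). Put $\ell=\lambda(s-\eta)+\sum_j\ell_j$.

Part (b) follows from $\sum_t\nu_t^2\le2/T$ and the bound $CL_j$ on the samples. By (7), the last coordinate of $\xi$ is at most $\lambda-e^{-3}\lambda\sum_jS_j$. Since $L=1-\lambda+\lambda\sum_jS_j$, this proves (c).

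For (a), note that (9) holds with any point of the ball $\|\delta\|\le\eta$ in place of $\delta^t$. Thus $\Phi_j(y,\cdot)$ is $2\mu$-strongly convex on that ball, and its minimizer $\delta^\circ$ satisfies $\Phi_j(y,\delta^t)\ge\Psi_j(y)+\mu\|\delta^t-\delta^\circ\|^2$. Hence
$$
\Psi_j(y)-\ell_j(y)\le\max_{\|\delta\|\le\eta}\sum_t\nu_t\Big[\langle\bar d^t,\delta^t-\delta\rangle-\mu\|\delta^t-\delta\|^2-\mu\|\delta^t-\delta^\circ\|^2\Big]. \tag{10}
$$
The projected step gives
$$
\langle d^t,\delta^t-\delta\rangle-\frac\mu2\|\delta^t-\delta\|^2\le\frac{\mu(t-1)}4\|\delta^t-\delta\|^2-\frac{\mu(t+1)}4\|\delta^{t+1}-\delta\|^2+\frac{\|d^t\|^2}{\mu(t+1)}.
$$
With weights $\nu_t$, the right sides telescope to at most $CL_j^2/(\mu T)$. The quadratic terms that remain in (10) sum to at most $-\frac\mu4\|\delta-\delta^\circ\|^2$. With $\zeta^t=\bar d^t-d^t$, maximization over $\delta$ therefore gives
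$$
\Psi_j(y)-\ell_j(y)\le\frac{CL_j^2}{\mu T}+\sum_t\nu_t\langle\zeta^t,\delta^t-\delta^\circ\rangle+\frac1\mu\Big\|\sum_t\nu_t\zeta^t\Big\|^2 .
$$
The $\zeta^t$ are martingale differences of norm at most $CL_j$. The expectation is thus at most $CL_j^2/(\mu T)\le CL_j\eta/T$. Summing over $j$ proves (a). ∎

**Lemma 5** (Certificate on a ball). Let $\mathcal F$ be generated by the history and by all first and second samples of Ball$(c,Q)$. There is an $\mathcal F$-measurable affine function $\ell\le\Psi$ such that $\Gamma=\Psi(b)-\min_Q\ell$ is nonnegative and
$$
\mathbb E\,\Gamma\le\frac{CL\eta}{K^2},\qquad\mathbb E[\bar\xi'\mid\mathcal F]=\nabla\ell,\qquad\mathbb E\|\bar\xi-\bar\xi'\|^2\le\frac{CL^2}{K^4}.
$$

*Proof.* Let $\ell_k$ be the minorant of Lemma 4 at $y^k$. Put
$$
\gamma_k=\Psi(y^k)-\ell_k(y^k),\qquad \zeta_k=\nabla\ell_k-\xi_k,\qquad W_k=\frac{k(k+1)}2,\qquad \ell=\frac1{W_K}\sum_kk\ell_k .
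$$
Since $b\in Q$ and $\ell\le\Psi$, we have $\Gamma\ge0$. The third samples do not affect the iterates of Ball, which gives $\mathbb E[\bar\xi'\mid\mathcal F]=\nabla\ell$. The vectors $\xi_k-\xi_k'$ are martingale differences, so $\mathbb E\|\bar\xi-\bar\xi'\|^2\le CL^2/(KT)=CL^2/K^4$.

Apply (8) with $h=b^k-y^k=\frac k{W_k}(v^k-v^{k-1})$. Since $k^2\le2W_k$,
$$
W_k\Psi(b^k)\le W_{k-1}\Psi(b^{k-1})+k\ell_k(v^k)+2W_k\gamma_k+2\beta\|v^k-v^{k-1}\|^2 .
$$
For $v\in Q$, the definition of $v^k$ gives
$$
k\langle\xi_k,v^k-v\rangle\le4\beta\big(\|v^{k-1}-v\|^2-\|v^k-v\|^2-\|v^k-v^{k-1}\|^2\big).
$$
Write $\ell_k(v^k)=\ell_k(v)+\langle\xi_k+\zeta_k,v^k-v\rangle$, and use
$$
k\langle\zeta_k,v^k-v^{k-1}\rangle\le2\beta\|v^k-v^{k-1}\|^2+\frac{k^2\|\zeta_k\|^2}{8\beta}.
$$
Summing over $k$ and maximizing over $v\in Q$, we get
$$
W_K\Gamma\le\beta\eta^2+\sum_k\Big(2W_k\gamma_k+\frac{k^2\|\zeta_k\|^2}{8\beta}+k\langle\zeta_k,v^{k-1}-c\rangle\Big)+\frac\eta2\Big\|\sum_kk\zeta_k\Big\| .
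$$
The inner products have mean zero. By Lemma 4, the other terms have total mean at most $CL\eta\,(1+K^3/T+\sqrt{K^3/T})\le CL\eta$. ∎

**Proposition 1** (One run). If $C_0$ is large enough, the output $x$ of Algorithm 1 satisfies $P_\lambda(x)\le\min_XP_\lambda+2\varepsilon$ with probability at least $1/2$.

*Proof.* Put $\Delta=\Psi(\theta)-\Psi(\theta^*)\ge0$ and $V=A\Delta+\frac12\|z-\theta^*\|^2$. Initially $V\le4$, by Lemma 2(c). Consider one stage, mark its updated values by $+$, and let $w=\Pi_\Theta(z-a\bar\xi)$.

The point $(1-\alpha)\theta+\alpha w$ lies in $Q$, and $\ell\le\Psi$ everywhere. Therefore
$$
\Psi(b)\le\ell\big((1-\alpha)\theta+\alpha w\big)+\Gamma\le\Psi(\theta)-\alpha\Delta+\alpha\langle\nabla\ell,w-\theta^*\rangle+\Gamma .
$$
Since $\theta^+$ is a convex combination of $\theta$ and $b$, with weight $a/(\alpha A^+)$ on $b$,
$$
A^+\Delta^+\le A\Delta+a\langle\nabla\ell,w-\theta^*\rangle+a\Gamma/\alpha. \tag{11}
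$$
As in the analysis of the extragradient method, the two projections give
$$
2a\langle\bar\xi',z^+-\theta^*\rangle\le\|z-\theta^*\|^2-\|z^+-\theta^*\|^2-\|z^+-z\|^2,
$$
$$
2a\langle\bar\xi,w-z^+\rangle\le\|z^+-z\|^2-\|w-z^+\|^2-\|w-z\|^2 .
$$
Add these to $2a\langle\bar\xi'-\bar\xi,w-z^+\rangle\le a^2\|\bar\xi-\bar\xi'\|^2+\|w-z^+\|^2$, and combine the result with (11):
$$
V^++\tfrac12\|w-z\|^2\le V+a\langle\nabla\ell-\bar\xi',w-\theta^*\rangle+\frac{a\Gamma}\alpha+\frac{a^2}2\|\bar\xi-\bar\xi'\|^2. \tag{12}
$$
Both $a$ and $w$ are $\mathcal F$-measurable, so the inner product has mean zero.

The number $L$ can be very large, but the product $aL$ cannot. First, $a\le10\alpha/\varepsilon=5\rho/\alpha$. Second, the coordinate $s$ is unconstrained, so Lemma 4(c) gives $a(e^{-3}L-1)\le\|w-z\|\le\rho$. Hence
$$
aL\le6e^3\rho/\alpha .
$$
By Lemma 5 and $\eta=2\alpha\rho$, the last two terms of (12) have conditional mean at most
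$$
C\rho^2\Big(\frac1{\alpha K^2}+\frac1{\alpha^2K^4}\Big)\le\frac{C\rho^2}{C_0^2}.
$$
We fix $C_0$ so that this is at most $\rho^2/23\le1/M$.

Call a stage *short* if $a<\alpha A$. In a short stage, $\|w-z\|=\rho$ by continuity. Let $Z$ be the number of short stages. Summing (12) over the at most $M$ stages gives $\mathbb E[V_{\rm end}+\rho^2Z/2]\le5$. By Markov's inequality, with probability at least $1/2$ we have both $V_{\rm end}\le10$ and $Z\le20/\rho^2$.

On this event the run ends with $A\ge10/\varepsilon$. Otherwise all $M$ stages were performed, and at least $2/\rho^2=2\Lambda/\alpha$ of them multiplied $A$ by $1+\alpha\ge e^{\alpha/2}$. That would give $A\ge e^\Lambda\ge10/\varepsilon$, a contradiction. Hence $\Delta\le V_{\rm end}/A\le\varepsilon$, and Lemma 2(b) completes the proof. ∎

**Proof of Theorem 1.** We show that Algorithm 2 with parameter $\varepsilon$ returns a $4\varepsilon$-solution. It examines at most $I$ values of $\lambda$. By Proposition 1, with probability at least $1-p$ each of them satisfies
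$$
(1-\lambda)\big(F(x_\lambda)-F^*\big)+\lambda\big(H(x_\lambda)-H(x^*)\big)\le2\varepsilon. \tag{13}
$$
Since $H(x^*)\le0$, we get $F(x_0)-F^*\le2\varepsilon$ and $H(x_1)\le2\varepsilon$. If the algorithm stops in Step 1, then $H(x_0)\le3\varepsilon$, and (3) gives the claim.

Suppose it reaches Step 3. Both differences in (13) are at most 2 in absolute value. Replacing the coefficient $\lambda_+$ by $\lambda_-$ thus changes the left side by at most $\varepsilon$. So both $x=x_{\lambda_-}$ and $x=x_{\lambda_+}$ satisfy
$$
(1-\lambda_-)\big(F(x)-F^*\big)+\lambda_-H(x)\le3\varepsilon .
$$
Average these two inequalities with weights $t$ and $1-t$. The $H$-terms contribute exactly $3\lambda_-\varepsilon$, and $\lambda_-<1$. By convexity, the output $\hat x$ has $F(\hat x)-F^*\le3\varepsilon$ and $H(\hat x)\le3\varepsilon$. By (3), it is a $4\varepsilon$-solution.

It remains to count rounds. A stage uses $\tau$ rounds for the scan, $3KT$ rounds for samples, and $2K+1$ network sums. By (2),
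$$
M\le\frac{C\Lambda^{4/3}}{\varepsilon^{2/3}},\qquad MK\le\frac{C}{\rho^2\sqrt\alpha}\le\frac{C\Lambda^{3/2}}\varepsilon,\qquad MKT\le\frac{C}{\rho^2\alpha^2}\le\frac{C\Lambda^2}{\varepsilon^2}.
$$
Evaluating $H(0)$, and $F$ and $H$ at an output, takes $O(\tau)$ further rounds and $O(1)$ sums per run. There are at most $I\lceil\log_2(I/p)\rceil$ runs. Lemma 1 now yields (6) and its version for a fixed digraph. ∎

**Proof of Corollary 1.** In epoch $i=1,2,\dots$, apply Theorem 1 on $X\cap\{\|x\|\le i\}$ with the objectives $f_j(x)+i2^{-i}\|x\|$. Use $G=2$, $R=i$, $\varepsilon=2^{-i}/(2i)$ and $p=2^{-i}$. Let the epoch last the number of rounds in (6), rounded up. Its output $\hat x_i$ is the estimate during the next epoch.

Let $x^\circ$ be the optimal solution of least norm. By the Borel–Cantelli lemma, almost surely for all large $i$,
$$
F(\hat x_i)+i2^{-i}\|\hat x_i\|\le F^*+i2^{-i}\|x^\circ\|+2^{-i},\qquad \max_{j,l}g_j^l(\hat x_i)\le2^{-i}. \tag{14}
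$$
For large $i$, both errors are thus at most $i^22^{-i}$, and every round $k$ of epoch $i+1$ satisfies $2^i\le k\le Ci^64^i$. This proves the rate.

If multipliers exist and have sum $Y$, then $F(\hat x_i)\ge F^*-Y2^{-i}$. By (14), $\|\hat x_i\|\le\|x^\circ\|+(1+Y)/i$. The sequence is therefore bounded, and each cluster point is optimal with norm at most $\|x^\circ\|$. Hence $\hat x_i\to x^\circ$.

If the solution is unique, suppose that $\|\hat x_i-x^\circ\|\ge d>0$ infinitely often. Consider the points at distance $d$ from $x^\circ$ on the segments $[x^\circ,\hat x_i]$. By convexity, their errors obey the same upper bounds. They thus have a cluster point that is a second optimal solution, a contradiction. ∎

## 5. Worst-Case Examples

We prove Theorem 2 with three feasibility problems. They adapt the constructions of Nemirovski and Yudin (1983), Scaman et al. (2018) and Carmon et al. (2021), respectively. The random rotation argument follows Woodworth and Srebro (2016).

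Let $X$ be the unit ball and let all $f_j=0$. Let $v_1,\dots,v_J$ be a uniformly random orthonormal system in $\mathbb R^m$. Put
$$
y_i=\langle v_i,x\rangle,\qquad y_0=J^{-1/2},\qquad\sigma=J^{-3/2}/8 .
$$
Each example has convex *pieces* $d_1,\dots,d_J$, and each piece belongs to one constraint. A constraint without pieces is zero. The oracle returns the subgradient of least norm.

**Example 1** (Subgradients). Let $J=\lfloor1/(9\varepsilon^2)\rfloor$ and $d_i=y_0-y_i-3\sigma i$. One node holds the constraint $\max_id_i$.

**Example 2** (Communication). Let $J=\lfloor1/(9\varepsilon)\rfloor$ and $d_i=(|y_i-y_{i-1}|-3\sigma)_+$. One node holds $\frac12(\sum_{i\text{ odd}}d_i^2)^{1/2}$, and another holds $\frac12(\sum_{i\text{ even}}d_i^2)^{1/2}$.

**Example 3** (Many constraints). Let $J=\lfloor(5\varepsilon)^{-2/3}\rfloor$, with $d_i$ as in Example 2. Draw $l_1,\dots,l_J$ independently and uniformly from $\{1,\dots,\tau\}$. One node holds the constraints $g^l=\frac12\max_{i:\,l_i=l}d_i$.

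All these constraints are convex and 1-Lipschitz, and the unit vector $J^{-1/2}\sum_iv_i$ is feasible. The examples share two properties.

**(P1)** If $|y_J|\le\sigma$, then $x$ is not an $\varepsilon$-solution.

Indeed, $\sigma+3\sigma J\le y_0/2$. In Example 1, this gives $d_J\ge y_0/2>\varepsilon$. In the other two examples it gives $\sum_id_i\ge y_0/2$. Some constraint is then at least $1/(8J)$ in Example 2, and at least $J^{-3/2}/4$ in Example 3. Both numbers exceed $\varepsilon$.

**(P2)** If $|y_k|\le\sigma$ for all $k>i$, then deleting the pieces with index at least $i+2$ changes no constraint near $x$.

In Example 1, these pieces are strictly smaller than $d_{i+1}$. In the other examples they vanish near $x$.

**Proof of Theorem 2.** Fix the number of rounds. We define an *ideal execution*, in which each node has a counter that starts at zero. After each round, a node's counter becomes the maximum of its own and those of its current in-neighbors. If a node with counter $i$ queries the constraint that contains $d_{i+1}$, its counter becomes $i+1$. Every query is answered after deleting all pieces whose index exceeds the node's updated counter. We treat the outputs as additional query points.

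For fixed $i$, consider also the execution that follows the same counter rules but always omits the pieces with index above $i$ from the answers. It depends only on the random seeds, the assignment of the pieces, and $v_1,\dots,v_i$. By induction on time, each node either has a counter above $i$ in both executions, or has the same counter and history in both.

Thus a query made with counter $i$ in the ideal execution coincides with a point $x$ determined by these data. For $k>i$, the conditional mean of $\langle v_k,x\rangle^2$ is at most $\|x\|^2/(m-i)$. Apply Chebyshev's inequality and a union bound over $i$, $k$ and the finitely many queries. With probability tending to one as $m\to\infty$, every query made with counter $i$ has $|y_k|\le\sigma$ for all $k>i$.

On this event, the real and ideal executions coincide, by (P2). By (P1), the algorithm then fails unless some counter reaches $J$. We now bound the time this takes in the ideal execution.

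In Example 1, the largest counter grows by at most one per round, so $J$ rounds are needed.

In Example 2, the counter must travel from one of the two nodes to the other between consecutive increases. It must therefore make $\lfloor(J-1)/2\rfloor$ round trips. On a fixed digraph, choose two nodes at distance $D$, so that each round trip takes at least $D$ rounds. In the time-varying case, take a directed ring whose edges are present only in rounds $B,2B,\dots$. Each round trip needs $n$ hops, so at least $nB\lfloor(J-1)/2\rfloor$ rounds are needed.

In Example 3, while the counter equals $i$, the answers reveal about $l_{i+1}$ at most that the indices tried so far are wrong. Whatever the past, the next increase takes at least $\tau/2$ rounds with probability at least $1/2$. The total time therefore stochastically dominates $\frac\tau2\,\mathrm{Bin}(J,\frac12)$. It is at least $\tau J/4$ with probability at least $1/2$.

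With fewer rounds than any one of these three bounds, the success probability on the corresponding example is at most $1/2+o(1)$ as $m\to\infty$. By averaging, it is below $2/3$ on some fixed instance. The largest of the three bounds is at least a third of their sum, which proves the theorem. ∎

## 6. Conclusions

We have determined, up to logarithmic factors, the dimension-free round complexity of distributed convex optimization with local inequality constraints over unbalanced digraphs. The costs of nonsmoothness, communication and constraint checking add rather than multiply. The reformulation needs one shared augmented variable, although messages on time-varying digraphs still carry $n$ coding coefficients. Compared with D-RFP, the algorithm uses more memory and local computation, and it needs the parameters $B$, $\tau$ and $G$. It remains to find the exact logarithmic factors and to analyze the method in finite precision.
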